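# A SHARP SAMPLE EXPONENT FOR MINIMUM VOLUME BOUNDED COMPONENT ANALYSIS OF I.I.D. SATURATING SOURCES WITH SMALL VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how many samples the minimum volume enclosing parallelotope (MVEP) needs to recover bounded sources exactly. We consider $k$ i.i.d. sources, scaled to $[0,1]$, with variance $\sigma^2$ and mass at least $p$ at each bound. When $\sigma^2\log(1/p)\to0$ and $k\sigma^4\to\infty$, the sample complexity is $k\exp((1+o(1))\Gamma)$, where $\Gamma\ge1/(8\sigma^2)$ is an explicit functional of the source law. The lower bound comes from parallelotopes, built from finite projective geometries, that enclose the data and are exponentially smaller than the true one.

In this regime, the "sufficiently scattered" condition of Hu and Huang attains the optimal exponent for symmetric laws. For a fixed law with off-center mean, it needs a number of samples exponential in $k$. For on-off sources with activity $k^{-1/2}\ll\theta\ll1$, MVEP needs $k\exp((0.1619\ldots+o(1))/\theta)$ samples, sufficient scattering needs more than $2^k$, and a counting criterion needs only $O(k/\theta^2)$.

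## 1. INTRODUCTION

Bounded component analysis (BCA) separates a linear mixture by exploiting the boundedness of its sources [1, 2]. Hu and Huang [3] formulated it as an MVEP problem, which accommodates asymmetric bounds, and gave a finite-sample condition for exact recovery. How many random samples this takes was left to an experiment, in which success is plotted against the fraction of source entries that lie on a bound. We determine this number, to first order in the exponent, for sources whose variance is small compared with their range.

### 1.1. The model

We observe $x_i=As_i$ for $i=1,\dots,n$, where $A\in\mathbb R^{d\times k}$ is unknown and has full column rank. The criterion of [3] is

$$
\min_{\hat A,\hat S,\hat b}\ \det\hat A^\top\hat A\quad\text{subject to}\quad x_i=\hat A(\hat s_i+\hat b),\ \ \|\hat s_i\|_\infty\le1,\ \ i=1,\dots,n. \tag{1}
$$

Shifting or scaling a source does not affect whether (1) succeeds, so we place all sources in $[0,1]$. The entries of $S=[s_1,\dots,s_n]$ are i.i.d. with law $\mu$, mean $m$ and variance $\sigma^2$. The sources *saturate*, meaning that

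$$p=\min(\mu\{0\},\mu\{1\})>0.$$

The law may depend on $k$. We write $s$ for a generic column of $S$, and $s(c)$ for its $c$th entry.

### 1.2. Sample complexity of BCA

**Definition 1.** MVEP *identifies* $S$ if (1) has a solution and every solution equals the true factorization up to permutation, scaling and shift. Its *sample complexity* is the least $n_0$ such that this has probability at least $1/2$ for every $n\ge n_0$.

Erdogan's finite-sample guarantee [2] asks for all $2^k$ vertices of the box. Tatli and Erdogan [4] introduced a weaker condition, which [3] extends to arbitrary bounds. The matrix $S$ is *sufficiently scattered* if the convex hull of its columns contains the ball inscribed in the box, and the two boundaries meet only at the facet centers. Dean, Wootters and Goldsmith [5] related sample size to success probability for a centered version of (1) with at most four binary sources.

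The closest probabilistic results concern random polytopes. A random convex hull contains a large deterministic body, described by half-space depth [7–9]. Depth in turn can be estimated by the Cramér transform, an idea of Dyer, Füredi and McDiarmid [6] recently sharpened for log-concave measures and convex bodies [10, 11]. Our upper bound follows this route. These results give no lower bound for (1), because MVEP can succeed without sufficient scattering. For that, a smaller parallelotope has to be constructed.

## 2. THE SAMPLE EXPONENT OF MVEP

In this section, we express (1) through the widths of the data and introduce the quantity that controls them.

### 2.1. MVEP via widths

For $u\in\mathbb R^k$, let $w(u)=\max_i u^\top s_i-\min_i u^\top s_i$. If the samples affinely span $\mathbb R^k$, every feasible $\hat A$ has the form $\frac12AP^{-1}$. The free shift then turns (1) into

$$
\max_{P\in\mathbb R^{k\times k}}\ |\det P|\quad\text{subject to}\quad w(u)\le1\ \text{ for every row } u \text{ of } P. \tag{2}
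$$

This is equivalent to Pham's range criterion [12]. If every source attains both 0 and 1, identification means that the maximizers of (2) are exactly the signed permutation matrices. If the samples do not affinely span $\mathbb R^k$, the infimum in (1) is zero and identification fails. In particular, it fails for $n\le k$.

Let $\Lambda(\lambda)=\log\int e^{\lambda x}\,d\mu(x)$, and let $I(x)=\sup_\lambda(\lambda x-\Lambda(\lambda))$ be the Cramér transform. It is convex and continuous on $[0,1]$, with $I(m)=0$, $I(0)=-\log\mu\{0\}$ and $I(1)=-\log\mu\{1\}$. Define

$$
\ell(\delta)=\min_{0\le x\le1-\delta}\max\{I(x),I(x+\delta)\},\qquad
\Gamma=\sup_{0<\delta\le1}\frac{\ell(\delta)}{\delta^2}. \tag{3}
$$

Then $\ell(\delta)\le\log(1/p)$. Sliding an interval toward $m$ shows that the minimizing interval can be taken to contain $m$.

To interpret (3), take a unit vector with $r$ equal nonzero entries. Its width reaches 1 when the average of $r$ sources ranges over an interval of length $\delta=r^{-1/2}$. This takes roughly $e^{r\ell(\delta)}=e^{\ell(\delta)/\delta^2}$ samples, and $\Gamma$ records the worst $r$.

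### 2.2. The identifiability threshold

Our main result says that these directions decide the whole problem.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds whenever*

$$\sigma^2\log(1/p)\le\eta\qquad\text{and}\qquad k\sigma^4\ge1/\eta. \tag{4}$$

*(a) If $n\ge ke^{(1+\varepsilon)\Gamma}$, then MVEP identifies $S$ with probability at least $1-2^{-k}$. If $\mu$ is symmetric about $1/2$, then $S$ is also sufficiently scattered with this probability.*

*(b) If $(2\log k)/p\le n\le ke^{(1-\varepsilon)\Gamma}$, then with probability at least $1-\varepsilon$ MVEP fails, and the data lie in a parallelotope whose volume is at most $e^{-\varepsilon k/200}$ times that of the true one.*

*Moreover, $\Gamma\ge1/(8\sigma^2)$.*

It is worth comparing this with [3]. For symmetric laws satisfying (4), no condition that guarantees the success of (1) can have a better leading exponent than sufficient scattering. The situation changes when $m\ne1/2$. Sufficient scattering puts the center of the box in the convex hull, so the coordinate average of some sample must reach $1/2$ or pass it. Chernoff's bound gives

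$$\Pr(S\text{ is sufficiently scattered})\le ne^{-kI(1/2)}. \tag{5}$$

For a fixed such law satisfying (4), the guarantee of [3] therefore still needs exponentially many samples in $k$. Theorem 1 reduces this to $ke^{(1+\varepsilon)\Gamma}$ and shows that the exponent $\Gamma$ cannot be lowered.

The theorem concerns the global optimum of (1). It makes no claim about the Frank–Wolfe algorithm of [3], or about laws outside (4).

## 3. PROOF OF THE THRESHOLD

Throughout, $\zeta=\varepsilon/22$, and $\eta$ is small enough in terms of $\varepsilon$ alone. The symbols $C,c_1$ denote positive absolute constants, and $D(\cdot\|\cdot)$ is relative entropy.

**Lemma 1.** *For each $x\in[0,1]$ there is a law $\nu_x$ with mean $x$ such that $D(\nu_x\|\mu)=I(x)$ and $|\operatorname{Var}\nu_x-\sigma^2|\le|x-m|$. Furthermore, for $0<\xi<1$ and $0<\delta\le\xi\sigma^2$,*

$$\frac1{8\sigma^2(1+\xi)}\le\frac{\ell(\delta)}{\delta^2}\le\frac1{8\sigma^2(1-\xi)}. \tag{6}$$

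*Proof.* For $x\in\{0,1\}$, take a point mass and use $\sigma^2\le m(1-m)$. Otherwise take the exponential tilt of $\mu$ with $\Lambda'(\lambda)=x$, whose variance is $\Lambda''(\lambda)$. On $[0,1]$, a third central moment is bounded in absolute value by the variance, so $|\Lambda'''|\le\Lambda''$. Integrating from $0$ to $\lambda$ gives the variance bound.

Since $I''(x)=1/\operatorname{Var}\nu_x$, the value $I(x)$ lies between the two numbers $(x-m)^2/(2\sigma^2(1\pm\xi))$ whenever $|x-m|\le\xi\sigma^2$. The interval centered at $m$ gives the upper bound in (6). Every interval of length $\delta$ has an endpoint at distance at least $\delta/2$ from $m$, which gives the lower bound. ∎

Letting $\xi\to0$ shows that $\Gamma\ge1/(8\sigma^2)$, and (6) also shows that $\Gamma$ is finite. Since $p\le1/2$, condition (4) yields

$$\sigma^2\le2\eta,\qquad\Gamma\ge\frac1{16\eta},\qquad\log(1/p)\le8\eta\Gamma,\qquad k\ge\frac1\eta. \tag{7}$$

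### 3.1. Recovery above the threshold

**Lemma 2.** *Let $\beta=e^{-(1+10\zeta)\Gamma}$. For every $u\in\mathbb R^k$ there are levels $\alpha_-,\alpha_+$ such that*

$$\Pr(u^\top s\ge\alpha_+)\ge\beta,\qquad\Pr(u^\top s\le\alpha_-)\ge\beta,\qquad\alpha_+-\alpha_-\ge\|u\|_2.$$

*The last inequality is strict if $u$ has at least two nonzero entries.*

*Proof.* Put $a=\zeta^3/4$.

*Step 1: spread directions.* Let $\|v\|_2=1$ and $\|v\|_\infty\le a$, and set $\delta_c=(1+3\zeta)|v_c|\le2a$. By (3), there is an interval of length $\delta_c$ containing $m$ on which $I\le\Gamma\delta_c^2$. Label its endpoints $x_c^\pm$ so that $v_c(x_c^+-x_c^-)\ge0$. Then

$$v^\top(x^+-x^-)=1+3\zeta,\qquad\sum_cI(x_c^\pm)\le(1+3\zeta)^2\Gamma.$$

Let $\nu=\bigotimes_c\nu_{x_c^+}$. Under $\nu$, the variable $v^\top s$ has mean $v^\top x^+$ and variance at most $\sigma^2+2a\le\zeta^3$. By Chebyshev's inequality, the event $E=\{v^\top s\ge v^\top x^+-\zeta\}$ has $\nu(E)\ge1-\zeta$. The data processing inequality gives

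$$\nu(E)\log\frac1{\Pr(E)}\le D(\nu\|\mu^{\otimes k})+\log2\le(1+3\zeta)^2\Gamma+\log2.$$

As $(1+3\zeta)^2/(1-\zeta)\le1+8\zeta$ and $\Gamma$ is large, $\Pr(E)\ge e^{-(1+9\zeta)\Gamma}$. The same bound holds for $\{v^\top s\le v^\top x^-+\zeta\}$. These two levels are $1+\zeta$ apart.

*Step 2: arbitrary directions.* Fix an integer $M=M(\zeta)$ with $M-\sqrt M>1/a$. Write $u=u'+v$, where $u'$ keeps the $M$ entries of $u$ largest in absolute value. Setting those $M$ sources to suitable bounds makes $u'^\top s$ maximal or minimal. The two values differ by $\|u'\|_1$. By (7), each event has probability at least $p^M\ge e^{-\zeta\Gamma}$, and each is independent of $v^\top s$.

If $v\ne0$ and $\|v\|_\infty\le a\|v\|_2$, combine these events with Step 1. The levels then differ by $\|u'\|_1+(1+\zeta)\|v\|_2>\|u\|_2$.

Otherwise, use a median of $v^\top s$ for both of its levels, so that $\alpha_+-\alpha_-=\|u'\|_1$. For $v=0$ this proves the claim. For $v\ne0$, note that $\|y\|_1-\|y\|_2$ is nondecreasing in each $|y_c|$. Hence

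$$\|u'\|_1\ge\|u'\|_2+(M-\sqrt M)\|v\|_\infty>\|u'\|_2+\|v\|_2\ge\|u\|_2.\qquad∎$$

*Proof of Theorem 1(a).* We use the net theorem for half-spaces [13]: if $n\ge Ck\beta^{-1}\log(2/\beta)$, then with probability at least $1-2^{-k}$, every closed half-space of probability at least $\beta$ contains a sample. Our $n$ satisfies this because $\varepsilon=22\zeta$ and $\Gamma$ is large.

On this event, Lemma 2 gives $w(u)\ge\|u\|_2$ for all $u$, strictly so off the coordinate axes. In particular, the samples affinely span $\mathbb R^k$ and every source attains both bounds. By Hadamard's inequality, every feasible $P$ has $|\det P|\le1$. Equality forces each row to be a signed coordinate vector, so $P$ is a signed permutation matrix.

Now suppose that $\mu$ is symmetric, and let $z$ be the center of the box. One of $\alpha_+-u^\top z$ and $u^\top z-\alpha_-$ is at least $(\alpha_+-\alpha_-)/2$. Since $u^\top(s-z)$ is symmetric, the same event gives $\max_iu^\top(s_i-z)\ge\|u\|_2/2$, strictly so off the axes. This is sufficient scattering. ∎

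### 3.2. A smaller parallelotope below the threshold

Chernoff's bound supplies directions in which most samples lie in a thin slab. Two obstacles remain. We need many such directions with a nearly maximal determinant, and we cannot flip individual signs to obtain them, since this changes the tails of a skewed law. We must also enclose the exceptional samples. The next two lemmas handle these obstacles.

The first rests on the classical fact that symmetric designs have large determinants [14].

**Lemma 3.** *There are $R_0,C_0$, depending only on $\zeta$, such that for every real $R\ge R_0$ there is a $B\times B$ zero-one matrix $N$, with $r$ ones in each row, satisfying*

$$(1-\zeta)R\le r\le R,\qquad B\le C_0r,\qquad|\det N|\ge\big((1-\zeta)\sqrt r\big)^B.$$

*Proof.* For a prime $q$ and $j\ge2$, take the hyperplane–point incidence matrix of the $j$-dimensional projective space over $\mathbb F_q$. It has $r'=(q^j-1)/(q-1)$ ones per row and order $qr'+1$. Two distinct rows share $r'-q^{j-1}$ ones. Thus all squared singular values are at least $q^{j-1}\ge(1-1/q)r'$.

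Fix distinct primes $q_1,q_2\ge1/\zeta$, and let $N$ be the Kronecker product of one such matrix for each prime. Its row weight $r$ is the product of the two weights, its order is at most $(q_1+1)(q_2+1)r$, and its singular values are at least $(1-\zeta)\sqrt r$. As $\min(j_1,j_2)\to\infty$,

$$\log r=j_1\log q_1+j_2\log q_2-\log\big((q_1-1)(q_2-1)\big)+o(1).$$

The ratio $\log q_1/\log q_2$ is irrational. So for any $j_0$, the gaps between consecutive values of $j_1\log q_1+j_2\log q_2$ with $j_1,j_2\ge j_0$ tend to zero. Hence some $r$ lies in $[(1-\zeta)R,R]$ for every large $R$. ∎

The second lemma is a form of the Kashin–Garnaev–Gluskin estimate for sub-Gaussian matrices [15]. We derive it to make the dependence on $\sigma$ explicit.

**Lemma 4.** *Let $k\le n\le ke^\Gamma$. Let $Y$ consist of the last $\lceil k/2\rceil$ rows of $S$, with $m$ subtracted from each entry. With probability at least $1-2e^{-c_1k\sigma^4}$, every $f\in\mathbb R^n$ admits a vector $v$ with*

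$$\|f-Y^\top v\|_\infty\le\Gamma^2\|f\|_2/\sqrt k.$$

*Proof.* We use the escape theorem [16, Theorem 9.4.7]. Let a $k'\times n$ matrix have independent isotropic rows of sub-Gaussian norm at most $K$. Let $T$ be a subset of the unit sphere, and put $G(T)=\mathbb E\sup_{z\in T}g^\top z$ for a standard Gaussian vector $g$. If $k'\ge CK^4G(T)^2$, then the kernel of the matrix misses $T$ with probability at least $1-2e^{-c_1k'/K^4}$.

The rows of $Y/\sigma$ are isotropic with $K\le C/\sigma$, so $K^4=O(\Gamma^2)$. Put $\kappa=k/\Gamma^4$ and $T=\{z:\|z\|_2=1,\ \|z\|_1\le\sqrt\kappa\}$. For $z\in T$ and $\tau\ge0$,

$$g^\top z\le\tau\sqrt\kappa+\Big(\sum_i(|g_i|-\tau)_+^2\Big)^{1/2},\qquad\mathbb E(|g_i|-\tau)_+^2\le e^{-\tau^2/2}.$$

Taking $\tau^2=2\log(n/\kappa)$ gives $G(T)^2\le\kappa(\tau+1)^2=O(k/\Gamma^3)$. As $\Gamma$ is large, the theorem applies. It is not needed if $T$ is empty.

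Therefore $\|z\|_2\le\|z\|_1/\sqrt\kappa$ on $\ker Y$. By linear programming duality,

$$\min_v\|f-Y^\top v\|_\infty=\max\{f^\top z:\ Yz=0,\ \|z\|_1\le1\}\le\|f\|_2/\sqrt\kappa.\qquad∎$$

*Proof of Theorem 1(b).* Some source misses one of its bounds with probability at most $2ke^{-np}\le2/k$. It therefore suffices to construct a feasible $P$ with $|\det P|\ge e^{\varepsilon k/200}$. Adding samples only shrinks the feasible set, so for this construction we may assume $n=\lfloor ke^{(1-\varepsilon)\Gamma}\rfloor$.

*Step 1: the scale.* By (6) with $\xi=\zeta$, we can choose $\delta\ge\zeta\sigma^2$ with $\ell(\delta)/\delta^2\ge(1-2\zeta)\Gamma$. Since $\ell(\delta)\le8\eta\Gamma$, we have $\delta^2\le9\eta$. So Lemma 3 applies with $R=(1-3\zeta)^2/\delta^2$. Put $t=(1-\zeta)\ell(\delta)$. Then

$$\delta r\le(1-3\zeta)\sqrt r,\qquad rt\ge(1-\zeta)^2(1-3\zeta)^2(1-2\zeta)\Gamma\ge(1-\varepsilon/2)\Gamma. \tag{8}$$

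Also $r\le\zeta^{-2}\sigma^{-4}\le\zeta^{-2}\min(64\Gamma^2,\eta k)$, and in particular $B\le k/8$.

The interval $J=\{x\in[0,1]:I(x)\le t\}$ has length less than $\delta$, because $t<\ell(\delta)$. By Chernoff's bound, the average of $r$ sources falls outside $J$ with probability at most $2e^{-rt}$.

*Step 2: the exceptional samples.* Among the first $\lfloor k/2\rfloor$ coordinates, form as many disjoint blocks of size $B$ as possible. They cover at least $k/4$ coordinates. Place a copy of $N$ on each block.

For a row $h\in\mathbb R^k$ of one of these copies, write $h^\top s_i=y_i+f_i$, where $y_i$ is the point of the interval $rJ$ nearest to $h^\top s_i$. Then $|f_i|\le r$, and (8) gives

$$\mathbb E\|f\|_2^2\le2nr^2e^{-rt}\le2kr^2e^{-\varepsilon\Gamma/2}.$$

Call a block *good* if each of its rows satisfies $\|f\|_2\le\zeta\sqrt{rk}/(2\Gamma^2)$. By Markov's inequality and a union bound, a block is bad with probability at most

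$$8\zeta^{-2}Br\,\Gamma^4e^{-\varepsilon\Gamma/2}=O_\varepsilon(\Gamma^8e^{-\varepsilon\Gamma/2})\le\varepsilon/6.$$

So with probability at least $1-\varepsilon/3$, at least half of the blocks are good. The good blocks then cover at least $k/8$ coordinates.

*Step 3: tilting the facets.* Assume that the conclusion of Lemma 4 holds. For each row $h$ of a good block, choose $v$ with $\|f-Y^\top v\|_\infty\le\zeta\sqrt r/2$. Regard $v$ as supported on the last $\lceil k/2\rceil$ coordinates. Up to a constant independent of $i$,

$$(h-v)^\top s_i=y_i+(f-Y^\top v)_i.$$

Consequently $w(h-v)\le\delta r+\zeta\sqrt r\le(1-2\zeta)\sqrt r$.

Starting from the identity matrix, replace the rows of each good block by the vectors $(h-v)/((1-2\zeta)\sqrt r)$. The resulting matrix $P$ is feasible for (2). It is block triangular, so the corrections $v$ do not affect its determinant, and

$$|\det P|\ge\Big(\frac{1-\zeta}{1-2\zeta}\Big)^{k/8}\ge(1+\zeta)^{k/8}\ge e^{\varepsilon k/200}.$$

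The excluded events have total probability at most $2/k+\varepsilon/3+2e^{-c_1/\eta}\le\varepsilon$. ∎

## 4. EXAMPLES

We close by evaluating $\Gamma$ for two kinds of sparse sources. Let $\psi(y)=y\log y-y+1$, and note that $0\le\psi(y)\le(y-1)^2$ for $y\ge0$.

### 4.1. On-off sources

Let each source equal 1 with probability $\theta$ and 0 otherwise. Every entry lies on a bound, so the "scattered level" used in the experiments of [3] is 100%. Define

$$\gamma=\max_{y\ge1}\frac{\psi(y)}{y^2}=0.1619\ldots$$

The maximum is attained at the root $y_*=4.921\ldots$ of $y\log y=2(y-1)$.

**Corollary 1.** *Let $\theta\to0$ and $\theta\sqrt k\to\infty$, and fix $\varepsilon>0$. The probability that MVEP identifies the on-off sources tends to 1 if $n\ge ke^{(\gamma+\varepsilon)/\theta}$, and to 0 if $n\le ke^{(\gamma-\varepsilon)/\theta}$.*

*Proof.* For every $\eta$, condition (4) eventually holds, as does $(2\log k)/p\le k$. Since MVEP fails for $n\le k$, it suffices to prove that

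$$\gamma/\theta\le\Gamma\le\gamma/\theta+2\qquad\text{for }\theta\le1/5.$$

Here $I(x)=\theta\psi(x/\theta)+(1-\theta)\psi\big(\frac{1-x}{1-\theta}\big)$. A subinterval of $[0,1]$ of length $y_*\theta$ has right endpoint at least $y_*\theta$. This proves the lower bound.

On an interval of length $\delta$ containing $\theta$, the second term of $I$ is at most $2\delta^2$. For the upper bound it therefore suffices to find, for each $L\le1/\theta$, a subinterval of $[0,1/\theta]$ of length $L$ that contains 1 and on which $\psi\le\gamma L^2$.

If $L\ge e$, take $[0,L]$, since $\psi(0)=\psi(e)\le\psi(L)$. For smaller $L$, use the function

$$\phi(z)=\frac{\psi(1+z)}{z^2}=\int_0^1\frac{1-t}{1+tz}\,dt.$$

It is decreasing, with $\phi(-1)=1$, $\phi(-0.9)<0.83$, $\phi(0)=1/2$ and $\phi(1)<0.39$.

- If $2\le L<e$, take $[1-L/e,\ 1+(1-1/e)L]$. The endpoint values of $\psi$ are at most $0.136L^2$ and $0.156L^2$.
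- If $L<2$, take $[1-0.44L,\ 1+0.56L]$. The endpoint values are at most $0.161L^2$ and $0.157L^2$. ∎

The constant $\gamma$ exceeds the value $1/8$ that the variance alone would give. The obstruction consists of sums of about $(y_*\theta)^{-2}$ sources, arranged as in Lemma 3.

By (5), these sources are sufficiently scattered with probability at most $n(4\theta)^{k/2}$. As $\theta\to0$, that condition thus requires far more samples than the box has vertices.

The exponential cost in $1/\theta$ belongs to the volume criterion, as a facet-counting argument in the spirit of [17] shows. Let $\theta\le1/5$. Each hyperplane $\{s(c)=0\}$ has probability $1-\theta$, and any other hyperplane normal to an axis has probability at most $\theta$. If the normal has at least two nonzero entries, condition on all but two of the corresponding sources. This bounds the probability by

$$(1-\theta)^2+\theta^2\le1-\theta-3\theta/5.$$

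The empirical frequencies of hyperplanes have expected uniform error $O(\sqrt{k/n})$ [16, Theorem 8.3.23]. Hence for $n\ge Ck/\theta^2$, with probability at least $0.99$, the $k$ hyperplanes containing the most samples are the facets $\{s(c)=0\}$. These counts can be read from the observations, and the $k$ facets determine $A$ up to scaling and permutation. For $\theta=k^{-0.4}$, counting needs $O(k^{1.8})$ samples, while MVEP needs $\exp((\gamma+o(1))k^{0.4})$.

### 4.2. Symmetric ternary sources

Finally, let $\mu$ put mass $\theta/2$ at each bound and mass $1-\theta$ at $1/2$, with $\theta<1/2$. Then $\sigma^2=\theta/4$.

For $\delta\le1/2$, choose $\lambda$ with $\theta\sinh\lambda=\delta$. Put masses $\theta e^{\lambda}/2$ at 1 and $\theta e^{-\lambda}/2$ at 0, and the rest at $1/2$. This law has mean $(1+\delta)/2$, so its relative entropy bounds $I((1+\delta)/2)$ from above. By symmetry,

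$$\ell(\delta)\le\theta(\lambda\sinh\lambda-\cosh\lambda+1)+\frac{\theta^2(\cosh\lambda-1)^2}{1-\theta}\le\frac{\delta^2}{2\theta}+2\delta^2.$$

Here we used $\lambda\sinh\lambda-\cosh\lambda+1\le\frac12\sinh^2\lambda$, which follows by differentiation. For $\delta>1/2$, we have $\ell(\delta)/\delta^2\le4\log(2/\theta)$.

Thus $\Gamma=(1+o(1))/(8\sigma^2)$ as $\theta\to0$, and the constant $1/8$ in Theorem 1 is the best possible.
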